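# Sparse PCA Beyond the Square-Root Dimension Barrier: A Low-Degree Lower Bound via Quiet Planting

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the estimation of an $r$-dimensional principal subspace supported on $s$ of $d$ variables from $n$ Gaussian samples. The covariance has bounded norm and a constant eigengap, and is otherwise arbitrary. Up to logarithms, Fantope estimators have squared Frobenius error $s^2/n$, while the support oracle has error $rs/n$. If the inactive variables are uncorrelated with all others, a screening rule attains $s(r+\sqrt d)/n$, which suggests that the Fantope rate can be improved whenever $s\gg r+\sqrt d$. We give low-degree evidence that this is false for general covariances. Fix a small $\epsilon>0$, and let $d\ge n^{1+\epsilon}$, $n^{(1+\epsilon)/2}\le s\le n$ and $r\le s/2$. Any estimator with risk $o(\min\{r,s^2/n^{1+\epsilon}\})$ distinguishes two distributions that no polynomial of degree $n^{c}$ can weakly separate, where $c=c(\epsilon)>0$. Conversely, once $n$ exceeds $\min\{s^2,d\}$ by a polylogarithmic factor, the oracle rate is attainable in polynomial time up to logarithms. The lower bound hides a high-rank sparse eigenspace in a random covariance, using counterterms that cancel the cumulants which would reveal it.**

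**Index Terms—Principal component analysis, subspace estimation, sparsity, low-degree polynomials, quiet planting, cumulants.**

## I. Introduction

Principal component analysis (PCA) estimates the span of the $r$ leading eigenvectors of a covariance matrix. It is inconsistent when the dimension $d$ is large relative to the sample size $n$ [1]. Sparse PCA restores consistency by assuming that this span involves only $s$ variables. The minimax squared Frobenius error is then $rs/n$ up to logarithms, as if the support were known [2], [3].

For general covariances, efficient methods usually start from the Fantope relaxation of [4], whose squared error is of order $s^2\log d/n$. Thresholded orthogonal iteration improves on this in the spiked model [5], and for general covariances once $n\gtrsim s^2\log d$ [6]. A combinatorial method for one component was recently given at a similar sample size [7]. Non-convex penalties were analyzed in [8] and in [9], the starting point of this paper. Under a minimum signal condition, [9] obtains squared error $s^2/n$ and calls it the oracle rate. Its theory treats $r$ as a constant, although its experiments vary $r$.

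The rate $s^2/n$ exceeds the true oracle rate by a factor $s/r$, and it is informative whenever $n\gg s^2/r$. Can an efficient method remove this factor? The known barriers from planted clique [10]–[12] and low-degree polynomials [13] concern a single spike, so they only give a risk of constant order. There is also reason to expect better algorithms when $s\gg\sqrt d$. Suppose the inactive variables are uncorrelated with all others, as in those lower bounds. Screening rows by their energy then attains the rate $s(r+\sqrt d)/n$, and for $r\ge\sqrt d$ no polynomial gap remains.

In this paper, we show that correlations among the remaining variables can remove this improvement entirely, in the low-degree model. We work with Gaussian data, bounded norm, a constant eigengap and polynomially related parameters. Up to arbitrarily small powers of $n$, the picture for $2r\le s\le n$ is:

| Regime | Polynomial-time risk | Matching lower bound |
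|---|---|---|
| $n\gg\min\{s^2,d\}$ | $rs/n$ | minimax [2], [3] |
| $n\ll\min\{s^2,d\}$ | $\min\{r,s^2/n\}$ | low-degree (Theorem 3) |

The main contribution is the lower bound for $n\ll d\ll s^2$, which no planting confined to the support can deliver. It identifies $s^2/n$ as a computational rate rather than an oracle rate.

The proof is a quiet planting, in the sense of [14], [15]. Planting a high-rank eigenspace changes many cumulants of a random matrix. We show that the detectable ones are those that depend on the support at most cubically, and we cancel them all at once by a fixed-point argument. Moment matching was used for adversarially perturbed rank-one sparse PCA in [16]. Our passage from generating functions to polynomials follows [17], [18], and cumulants of invariant matrix models were connected to low-degree bounds in [19]. Wick ordering and counterterms are borrowed from perturbative field theory, and the tree counting is Wigner's. The lower bound is a theorem about polynomials. We do not give a reduction from planted clique.

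## II. Row-sparse Principal Subspace Estimation

### A. Problem Setting

The rows of $X\in\mathbb R^{n\times d}$ are independent draws from $N(0,\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\Pi^*$ project onto its $r$ leading eigenvectors. The class $\mathcal C(d,s,r)$ consists of the covariances for which

$$\lambda_1\le10,\qquad \lambda_r-\lambda_{r+1}\ge1,\qquad \Pi^*\text{ has at most }s\text{ non-zero rows}.$$

The *risk* of an estimator $\widehat\Pi$ is $\sup_{\Sigma\in\mathcal C(d,s,r)}\mathbb E\|\widehat\Pi-\Pi^*\|_F^2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, and $\zeta:=\log(nd)$.

### B. The Low-Degree Criterion

For two distributions $\mathbb P_0,\mathbb P_1$, define

$$\mathrm{Adv}_D(\mathbb P_1,\mathbb P_0):=\sup_{\deg f\le D}\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\mathrm{Var}_0f}},$$

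where $f$ ranges over non-constant polynomials. If this tends to zero, no polynomial of degree $D$ separates the distributions even weakly. Logarithmic degree already captures spectral methods, so a bound with $D=n^{\Omega(1)}$ is customary evidence of computational hardness [20]. It is only evidence, since the general implication has counterexamples [21]–[23]. None of our statements assumes that implication.

## III. Construction

### A. Parameters and Trace Monomials

**Assumption 1.** *The constant $\epsilon\in(0,1/2]$ is fixed, $n$ is sufficiently large in terms of $\epsilon$, and*

$$d\ge n^{1+\epsilon},\qquad 2r\le s\le n,\qquad k:=\big\lfloor\min\{r,s^2/n^{1+\epsilon}\}\big\rfloor\ge1 .$$

Under Assumption 1, constants $C$ and $O(\cdot)$ depend only on $\epsilon$. Set

$$\gamma=n^{-\epsilon/20},\quad p=\lceil n^{1+\epsilon/2}\rceil,\quad t=\lfloor s/2\rfloor,\quad \rho=\frac tp,\quad K=\frac{t^2}p,\quad m=\lceil\gamma^5K\rceil,\quad L=\lceil40/\epsilon\rceil .$$

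These satisfy

$$\begin{gathered}\rho\le\gamma^{10},\qquad n/p\le\gamma^{10},\qquad p\le n^2\le\gamma^{-L},\qquad t\ge\sqrt n/3,\\ 1\le k\le18\gamma^{10}K,\qquad \gamma^5K\le m\le2\gamma^5K,\qquad m\le\gamma t .\end{gathered}\tag{1}$$

Let $S$ be a uniformly random $t$-subset of $[p]$. Put $E=\operatorname{diag}(1_S)$ and $Z=E-\rho I$, so that

$$E/t=I/p+Z/t.\tag{2}$$

Consider a list $w=(D_1,\dots,D_l)$ of symbols from $\{I,Z\}$. Its *degree* is $l$, and its $j(w)$ symbols $Z$ are its *marks*. For a symmetric $p\times p$ matrix $Q$, define

$$\tau_w(Q):=\rho^{-j(w)}p^{-l}\operatorname{tr}(D_1Q\cdots D_lQ).$$

Thus each $I$ enters as $I/p$ and each $Z$ as $Z/t$.

These traces are the building blocks of the cumulants below. We will see that a trace with $j$ marks is undetectable if its coefficient is $O(K^{j/4})$. Planting $k$ directions creates coefficients of order $k$, and $k$ may be nearly $K$. We must therefore cancel the short traces with at most three marks.

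### B. Counterterms

Let $\mathcal W$ be the set of lists with degree at most $L$ and at most two marks. For $w\in\mathcal W$ and a matrix variable $U$, put $h_w(U)=D_1UD_2\cdots UD_l$. Then

$$\langle Q,h_w(Q/p)\rangle=p\rho^{j(w)}\tau_w(Q).\tag{3}$$

A trace with three marks has the form

$$\tau_{a_1a_2a_3}=\operatorname{tr}\prod_{i=1}^3\Big[(Z/t)\,Q\,(Q/p)^{a_i-1}\Big].$$

By cyclicity and transposition, it is symmetric in $a_1,a_2,a_3$. Cubes span the symmetric 3-tensors, so we can fix $g_1,\dots,g_B\in\mathbb R^L$ whose cubes $g_b^{\otimes3}$ form a basis of that space. Write

$$g_b(U)=\sum_{a=1}^Lg_{b,a}U^{a-1},\qquad \sigma_b(Q)=\operatorname{tr}\Big[\big((Z/t)\,Q\,g_b(Q/p)\big)^3\Big].$$

Each $\tau_{a_1a_2a_3}$ with all $a_i\le L$ is then a fixed linear combination of the $\sigma_b$.

Algorithm 1 uses one parameter for each $\tau_w$, $w\in\mathcal W$, and one for each $\sigma_b$. Here $\operatorname{sym}A=(A+A^\top)/2$, and $y^{1/3}$ is the real cube root.

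> **Algorithm 1: Quiet Planting of a Sparse Eigenspace**
>
> **Input:** $x\in[-1,1]^{\mathcal W}$, $y\in[-1,1]^B$.
>
> 1. Draw $S$. Draw an independent symmetric centered Gaussian matrix $J$ with $\mathbb E J_{ab}J_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/(2p)$.
> 2. Independently draw $G_0\in\mathbb R^{p\times k}$ and $G_1,\dots,G_B\in\mathbb R^{p\times m}$, with independent $N(0,1/t)$ entries in the rows $S$ and zeros elsewhere. Put $A_b=G_bG_b^\top$.
> 3. Define $\Theta(U)=U+\gamma^4\sum_{w}x_w\operatorname{sym}h_w(U)+\gamma\sum_{b=1}^By_b^{1/3}\operatorname{sym}\big(A_bg_b(U)\big)$.
> 4. Put $H=\mathbb E_{J'}\Theta(J+\mathrm iJ')$, where $J'$ is an independent copy of $J$.
> 5. Put $T=(I-A_0)^{3L}$.
>
> **Output:** $M=4(I-T)+THT$.

Step 4 is Wick ordering. The matrix $H$ is real because $J'$ and $-J'$ have the same law.

### C. The Two Distributions

Let $\mathcal G$ be the event

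$$\|J\|\le3/2,\qquad \|G_0^\top G_0-I\|\le\gamma,\qquad \max_{1\le b\le B}\|G_b\|\le2 .$$

By (1) and the standard bounds on the extreme singular values of Gaussian matrices [24], $\mathbb P(\mathcal G^c)\le e^{-n^{1/3}}$.

Let $P$ project onto the range of $G_0$, and put $P^\perp=I-P$. On $\mathcal G$ we have $\|H\|\le3/2+C\gamma\le2$ and $\|T-P^\perp\|\le\gamma^{3L}\le n^{-6}$. Hence

$$\|M-M^\circ\|\le Cn^{-6},\qquad\text{where } M^\circ:=4P+P^\perp HP^\perp .\tag{4}$$

For a symmetric $p\times p$ matrix $U$, define the $d\times d$ matrix

$$\Sigma(U):=(4I_p+U)\oplus7I_k\oplus8I_{r-k}\oplus I_{d-p-r}.$$

We call the block $7I_k$ the *decoy*. To sample from $\mathbb P_0$, draw $J$ conditionally on $\mathcal G$ and then $n$ rows from $N(0,\Sigma(J))$. The distribution $\mathbb P_1$ is defined in the same way from $\Sigma(M)$, with $(x,y)$ given by Lemma 2.

## IV. Theoretical Results

All proofs are in the appendices.

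### A. Efficient Estimators

We first record what polynomial time achieves. Part (a) is from [4]. Part (b) is a variant of thresholded orthogonal iteration [5], [6] that tracks the rank. Part (c) uses row energies, a standard device in sparse matrix detection [25].

**Proposition 1.** *There are polynomial-time estimators, none of which needs to know $s$, with the following guarantees. All constants are absolute.*

- *(a) The Fantope estimator has risk $O(\min\{r,s^2\zeta/n\})$.*
- *(b) If $n\ge C\min\{s^2,d\}\zeta^2$, the risk is $O(s(r+\zeta)\zeta/n)$.*
- *(c) On the subclass in which all non-zero off-diagonal entries of $\Sigma$ lie in one $s\times s$ principal block, the risk is $O(s(r+\sqrt d)\zeta/n)$.*

Part (c) shows that, for $s\gg r+\sqrt d$, a lower bound of order $s^2/n$ must use correlations outside the support.

### B. Lower Bounds

The next lemma says that the planting is quiet. Here and below, moment generating functions are treated as formal power series.

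**Lemma 2.** *Under Assumption 1, there is a deterministic choice of $(x,y)$ such that, for symmetric $Q$,*

$$\frac{\mathbb Ee^{\langle Q,M\rangle}}{\mathbb Ee^{\langle Q,J\rangle}}=1+\sum_{l\ge1}\langle\mathcal R_l,Q^{\otimes l}\rangle,\qquad \|\mathcal R_l\|_F\le\Big(\frac{Cl^C}{\gamma\sqrt p}\Big)^l .$$

*If both expectations are conditioned on $\mathcal G$, the same bound holds for $l\le n^{1/4}$.*

**Theorem 3.** *Under Assumption 1, there is $c=c(\epsilon)>0$ such that the following hold.*

- *(a) $\mathrm{Adv}_{n^c}(\mathbb P_1,\mathbb P_0)\le n^{-c}$.*
- *(b) $\mathbb P_0$ is a mixture of sampling distributions from $\mathcal C(d,s,r)$, and $\mathbb P_1$ is within total variation $1/n$ of such a mixture.*
- *(c) If $\widehat\Pi$ has risk at most $\eta k$, then thresholding a sum of $k$ of its diagonal entries distinguishes $\mathbb P_0$ from $\mathbb P_1$. The two error probabilities sum to at most $8\eta+1/n$.*

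No relation between $s$ and $\sqrt d$ is required. For example, take $d=n^{1.1}$, $s=n^{0.9}$ and $r=n^{0.6}$. The minimax risk is about $n^{0.5}$, and Proposition 1(c) attains it when the inactive variables are uncorrelated. For general covariances, Theorem 3 applies with $k=r$. Even risk $o(r)$ would then solve a low-degree-hard testing problem.

The theorem does not conflict with [9]. The entries of $P$ on $S\times S$ have root mean square $\sqrt k/t\le3n^{-(1+\epsilon)/2}$, which is below the minimum signal level assumed there.

**Corollary 4.** *Fix $0\le\mu_r<\mu_s<\min\{1,\mu_d\}$, and let $r,s,d$ be $n^{\mu_r},n^{\mu_s},n^{\mu_d}$ rounded up.*

- *(a) If $\min\{2\mu_s,\mu_d\}<1$, the minimax exponent $\mu_r+\mu_s-1$ is attained in polynomial time.*
- *(b) If $\min\{2\mu_s,\mu_d\}>1$, the Fantope estimator attains the risk exponent $\min\{\mu_r,2\mu_s-1\}$. Any estimator with a smaller exponent distinguishes, with vanishing error, two distributions satisfying $\mathrm{Adv}_{n^c}\le n^{-c}$ for some $c>0$.*

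The construction also works against a null distribution with independent entries. Let $W$ be a $p\times p$ Gaussian orthogonal ensemble matrix with unit off-diagonal variance. Let $\operatorname{val}(W)$ be the maximum of $\langle W,\Pi\rangle$ over rank-$k$ projectors with at most $s$ non-zero rows. This is the problem that the Fantope program relaxes.

**Corollary 5.** *Under Assumption 1, let $Y=\sqrt n\,M+\sqrt{1-n/(2p)}\,W$, with $M$ and $W$ independent. Then $\mathrm{Adv}_{n^c}(Y,W)\le n^{-c}$, while $\operatorname{val}(Y)>3k\sqrt n$ with probability tending to one.*

Gaussian concentration and a union bound give $\operatorname{val}(W)=O(k\sqrt s+\sqrt{ks\log p})$ with high probability. The spectral norm certifies only $O(k\sqrt p)$. By Corollary 5, improving that certificate by a sufficiently large multiple of $n^{\epsilon/4}$ would solve a low-degree-hard testing problem.

## V. Conclusion

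For Gaussian data with bounded covariance and a constant eigengap, we have matched polynomial-time upper bounds with minimax or low-degree lower bounds, up to arbitrarily small powers of $n$. The oracle rate is attainable when $n\gg\min\{s^2,d\}$. When $n\ll\min\{s^2,d\}$, the Fantope rate is optimal in the low-degree sense, even for supports far larger than $\sqrt d$. It remains open to replace the $n^\epsilon$ slack by logarithms and to derive the bound for $d\ll s^2$ from a standard average-case assumption.

## Appendix A. Proof of Main Results

### A. Proof of Proposition 1

All the estimators have loss at most $2r$, so events of probability $O((nd)^{-2})$ may be discarded. In (a) and (c) we may assume $n\ge C\zeta$, and in (c) also $n\ge s$, since otherwise the bounds are trivial.

*(a)* Let $\widehat\Sigma$ be the sample covariance. The Fantope estimator maximizes $\langle\widehat\Sigma,\Pi\rangle-\theta\sum_{i,j}|\Pi_{ij}|$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi=r$. By [4, Theorem 3.1], its Frobenius error is at most $4s\theta/(\lambda_r-\lambda_{r+1})$ whenever $\theta\ge\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|$. Take $\theta=C\sqrt{\zeta/n}$.

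*(b)* Split the data into equal batches $0,\dots,q$ of size $n'$, where $q=\lceil C_1\zeta\rceil$. Let $\widehat\Sigma_i=\Sigma+\Delta_i$ be their sample covariances. Put $\Pi^\perp=I-\Pi^*$ and $\theta=C_2\sqrt{(r+\zeta)/n'}$. The constant in the sample size condition is taken large relative to $C_1$ and $C_2$. Note that $\lambda_r\ge1$ and $\lambda_{r+1}\le0.9\lambda_r$.

Let $u$ be a unit vector and $V$ an orthonormal $d\times r$ matrix, both independent of batch $i$. Covariance concentration on their joint span gives $\|u^\top\Delta_iV\|\le\theta$ with probability $1-(nd)^{-10}$.

Let $\mathcal T_\theta$ shrink the Euclidean norm of every row by $\theta$, stopping at zero. This map is non-expansive. Suppose that $F$ has the same range as $\Pi^*$ and that the rows of $\Xi$ have norm at most $\theta$. Then, for any $R$,

$$\|\mathcal T_\theta(F+\Xi+R)-F\|_F\le\|R\|_F+2\theta\sqrt s .$$

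Let $V'$ be an orthonormal $d\times r$ matrix whose range contains that of $\mathcal T_\theta(F+\Xi+R)$. Projecting onto the orthogonal complement of this range gives

$$\|\Pi^\perp V'\|_F\le\frac{\|R\|_F+2\theta\sqrt s}{\sigma_{\min}(F)} .\tag{5}$$

Suppose first that $n\ge Cd\zeta^2$, which can be checked without knowing $s$. Then $\|\Delta_i\|\le10^{-3}$ for all $i$. Let $V_0$ hold the $r$ leading eigenvectors of $\widehat\Sigma_0$, and compute the QR factorizations $V_iR_i=\widehat\Sigma_iV_{i-1}$. The Davis–Kahan theorem and induction give $\|\Pi^\perp V_i\|\le0.05$ and $\sigma_{\min}(R_i)\ge0.99\lambda_r$. Unrolling the iteration,

$$\Pi^\perp V_q=\Pi^\perp\Sigma^qV_0R_1^{-1}\cdots R_q^{-1}+\sum_{i=1}^q\Pi^\perp\Sigma^{q-i}\Delta_iV_{i-1}R_i^{-1}\cdots R_q^{-1}.$$

Every row therefore has norm at most $(10/11)^q+12\theta\le13\theta$. Output the span of $\mathcal T_{13\theta}(V_q)$, and apply (5) with $F=\Pi^*V_q$, $R=0$ and threshold $13\theta$. The error is $O(\theta\sqrt s)$.

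Otherwise $n\ge Cs^2\zeta^2$. Let $V_0$ hold the $r$ leading eigenvectors of the Fantope estimator from batch $0$. Let $V_i$ be an orthonormal basis for $\mathcal T_\theta(\widehat\Sigma_iV_{i-1})$, and put $e_i=\|\Pi^\perp V_i\|_F$. Then $e_0\le0.1$ and $3\theta\sqrt s\le0.005$. Applying (5) with $F=\Pi^*\Sigma V_{i-1}$ and $R=\Pi^\perp\Sigma V_{i-1}$ gives, inductively,

$$e_i\le0.95\,e_{i-1}+3\theta\sqrt s\le0.1 .$$

Hence $e_q=O(\theta\sqrt s)$. In both cases the squared loss is $O(s\theta^2)$, as claimed.

*(c)* Let $S_0$ index the block, and put $\nu_i=\sum_{j\ne i}\Sigma_{ij}^2$. From two halves of the data, compute $\widehat\nu_i=\sum_{j\ne i}\widehat\Sigma^{(1)}_{ij}\widehat\Sigma^{(2)}_{ij}$.

Condition on column $i$ of $X$. The two vectors $(\widehat\Sigma^{(h)}_{ij})_{j\ne i}$ are then independent Gaussians. Their means are $c_h(\Sigma_{ij})_{j\ne i}$ with $c_h\in[1/2,2]$, and their covariances have norm $O(1/n)$. Hence

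$$\widehat\nu_i=c_1c_2\nu_i+O\big(\sqrt{\nu_i\zeta/n}+\sqrt d\,\zeta/n\big).$$

Set $\widehat S=\{i:\widehat\nu_i>C\sqrt d\,\zeta/n\}$. Then $\widehat S\subseteq S_0$, and $\nu_i=O(\sqrt d\,\zeta/n)$ for $i\notin\widehat S$.

Let $\widetilde\Sigma$ retain the diagonal and the $\widehat S\times\widehat S$ block of $\widehat\Sigma$. Then $\widetilde\Sigma-\Sigma=\Delta+\Delta'$, where

$$\|\Delta\|^2=O\big((s+\zeta)/n\big),\qquad \|\Delta'\|_F^2\le2\sum_{i\notin\widehat S}\nu_i=O(s\sqrt d\,\zeta/n).$$

Let $\widehat\Pi$ be the leading rank-$r$ projector of $\widetilde\Sigma$. The curvature bound [4, Lemma 3.1] states that $\frac12(\lambda_r-\lambda_{r+1})\|\widehat\Pi-\Pi^*\|_F^2\le\langle\Sigma,\Pi^*-\widehat\Pi\rangle$. The right side is at most $\langle\Delta+\Delta',\widehat\Pi-\Pi^*\rangle$, so $\|\widehat\Pi-\Pi^*\|_F\le2\sqrt{2r}\|\Delta\|+2\|\Delta'\|_F$. ∎

### B. Technical Lemmata

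A *monomial* is a product $\pi=\tau_{w_1}\cdots\tau_{w_q}$. Its degree and its number of marks $j(\pi)$ are the sums over its factors. An *expression* is a formal combination $F=\sum_\pi c_\pi\pi$ whose coefficients do not depend on $S$. Its *size* is

$$N(F):=\sum_\pi|c_\pi|K^{-j(\pi)/4},$$

which is subadditive and submultiplicative.

**Lemma 6.** *If $\pi$ has degree $l$ and $j$ marks, then $\mathbb E_S\pi(Q)=\langle\mathcal A,Q^{\otimes l}\rangle$ for a tensor with $\|\mathcal A\|_F\le(Cl/p)^{l/2}K^{-j/4}$.*

**Lemma 7.** *There is a choice of $(x,y)$ such that, for every $S$,*

$$\log\mathbb E\big[e^{\langle Q,M\rangle}\mid S\big]=\frac{\operatorname{tr}Q^2}{2p}+\sum_{l\ge1}F_l(Q),$$

*where $F_l$ is an expression of degree $l$ with $N(F_l)\le(Cl^C/\gamma)^l$.*

Lemma 6 quantifies how a random support hides the marks. Lemma 7 carries out the cancellation. Together they yield Lemma 2.

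### C. Proof of Theorem 3

*(a)* Let $\deg f\le D=n^c$, with $c\le1/4$. The last $d-p$ columns are independent of the first $p$ and have the same law under both distributions. Averaging $f$ over them preserves both means and does not increase the variance. We may therefore assume $X\in\mathbb R^{n\times p}$.

Let $\Psi_i(\Gamma)=\mathbb E_ie^{\langle\Gamma,X\rangle}$. Given the row covariance $4I+U$, the expectation of $e^{\langle\Gamma,X\rangle}$ is $\exp(2\|\Gamma\|_F^2+\langle\Gamma^\top\Gamma/2,U\rangle)$. The conditioned form of Lemma 2 thus gives

$$\Psi_1(\Gamma)=\Psi_0(\Gamma)\Big(1+\sum_{l\ge1}2^{-l}\big\langle\mathcal R_l\otimes I_n^{\otimes l},\Gamma^{\otimes2l}\big\rangle\Big),$$

with the tensor indices suitably ordered. For a polynomial, $\mathbb E_if=[\Psi_i(\partial)f](0)$. Therefore

$$\mathbb E_1f-\mathbb E_0f=\sum_{1\le l\le D/2}2^{-l}\big\langle\mathcal R_l\otimes I_n^{\otimes l},\,\mathbb E_0\nabla^{2l}f\big\rangle .\tag{6}$$

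On $\mathcal G$ we have $4I+J\succeq I$. Under $\mathbb P_0$ we can thus write $X=X'+\Xi$, where $\Xi$ has independent standard Gaussian entries and is independent of $X'$. Put $\bar f(\Xi)=\mathbb E_{X'}f(X'+\Xi)$. The Hermite expansion of $\bar f$ and Jensen's inequality give

$$\sum_{q\ge1}\frac{\|\mathbb E_0\nabla^qf\|_F^2}{q!}=\operatorname{Var}\bar f\le\operatorname{Var}_0f .\tag{7}$$

Apply Cauchy–Schwarz to each term of (6). Using $\sqrt{(2l)!}\le(2l)^l$, Lemma 2 and $\sqrt{n/p}\le\gamma^5$, we obtain

$$\mathrm{Adv}_D\le\sum_{1\le l\le D/2}(l\sqrt n)^l\|\mathcal R_l\|_F\le\sum_{l\ge1}(CD^C\gamma^4)^l .$$

For sufficiently small $c$, this is at most $\gamma^3\le n^{-c}$.

*(b)* On $\mathcal G$, the spectrum of $4I+J$ lies in $[2.5,5.5]$. The leading $r$ eigenvectors of $\Sigma(J)$ are therefore the coordinates of the blocks $7I_k$ and $8I_{r-k}$, and $\Sigma(J)\in\mathcal C(d,s,r)$.

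The matrix $4I+M^\circ$ equals $8$ on the range of $P$ and has spectrum in $[2,6]$ on its complement. So $\Sigma(M^\circ)$ has top eigenvalue $8$ with multiplicity $r$, and next eigenvalue $7$. Its principal subspace involves at most $t+r\le s$ variables. Hence $\Sigma(M^\circ)\in\mathcal C(d,s,r)$.

By (4), the Kullback–Leibler divergence between $n$ samples from $\Sigma(M)$ and $n$ samples from $\Sigma(M^\circ)$ is $O(np\cdot n^{-12})$. Pinsker's inequality and convexity give the total variation bound.

*(c)* Let $\Pi_{\rm dec}$ project onto the decoy coordinates. Then $\langle\Pi^*,\Pi_{\rm dec}\rangle$ equals $k$ for $\Sigma(J)$ and $0$ for $\Sigma(M^\circ)$. Declare $\mathbb P_1$ when $\langle\widehat\Pi,\Pi_{\rm dec}\rangle<k/2$. Since $\|\Pi_{\rm dec}\|_F=\sqrt k$, an error forces $\|\widehat\Pi-\Pi^*\|_F^2\ge k/4$. By Markov's inequality, this has probability at most $4\eta$ under each mixture in (b). ∎

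### D. Proofs of the Corollaries

Corollary 4(a) follows from Proposition 1(b). For Corollary 4(b), use Proposition 1(a), and apply Theorem 3 with $\epsilon$ smaller than $\mu_d-1$, $2\mu_s-1$ and the improvement in the exponent.

For Corollary 5, note that $\mathbb Ee^{\langle Q,W\rangle}=e^{\operatorname{tr}Q^2}$. The unconditioned form of Lemma 2 gives

$$\mathbb Ee^{\langle Q,Y\rangle}=\mathbb Ee^{\langle Q,W\rangle}\Big(1+\sum_{l\ge1} n^{l/2}\langle\mathcal R_l,Q^{\otimes l}\rangle\Big).$$

In the Euclidean space of symmetric matrices, $W$ is $\sqrt2$ times a standard Gaussian. The argument of (6) and (7) therefore bounds the advantage by

$$\sum_{1\le l\le D}n^{l/2}\sqrt{l!}\,\|\mathcal R_l\|_F\le\sum_{l\ge1}(CD^C\gamma^4)^l\le n^{-c}.$$

On $\mathcal G$, (4) gives $\langle M,P\rangle=(4+o(1))k$. Given $P$, the variable $\langle W,P\rangle$ is $N(0,2k)$. Thus $\operatorname{val}(Y)\ge\langle Y,P\rangle>3k\sqrt n$ with probability tending to one. ∎

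## Appendix B. Proofs of Technical Lemmata

We first expand the cumulants into diagrams and bound their weights in Lemma 8. We then prove Lemmas 6, 7 and 2.

*Words.* Substitute $Z=E-\rho I$ and $A_b=G_bG_b^\top$ in Algorithm 1. Since $Q$ is symmetric, $\operatorname{sym}$ may be dropped from $\langle Q,H\rangle$. Then $\langle Q,M\rangle$ is a linear combination of $O(1)$ terms $\langle Q,\text{word}\rangle$. Each word has bounded length in the letters $J,E,G_b,G_b^\top$, and its letters $J$ are Wick ordered as in step 4. There are four kinds:

- the *plain* word $J$, with coefficient $1$;
- *flat* words, which come from the $h_w$, with coefficients $O(\gamma^4)$;
- *low-rank* words $G_bG_b^\top J^a$ with $b\ge1$, with coefficients $O(\gamma)$;
- *spike* words, which contain $G_0$, with coefficients $O(1)$.

*Diagrams.* Fix $S$. Wick's formula [26] writes the $l$-th cumulant of $\langle Q,M\rangle$ as a sum over *diagrams*. A diagram is an ordered $l$-tuple of words together with a pairing of all their Gaussian letters that connects the $l$ words. The pairing rules are as follows.

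- Two letters $J$ are paired in one of two orientations, each with factor $1/(2p)$.
- Two letters from $\{G_b,G_b^\top\}$ with the same $b$ are paired row to row and column to column, with factor $1/t$.
- Two letters $J$ in the same word are never paired, because the contributions of $J$ and $\mathrm iJ'$ cancel.

There are at most $(Cl)^{Cl}$ diagrams with $l$ words. Each contributes to the logarithm of the generating function with a factor $1/l!$.

A word with $q$ Gaussian letters has $q+1$ summation indices. A letter $E$ merely confines an index to $S$. The pairing glues the indices into *classes* of three types:

- a *column* class ranges over the $k$ or $m$ columns of some $G_b$;
- a *restricted* class ranges over $S$;
- a *free* class ranges over $[p]$.

Each index has two sides, and each side is either an end of its word or is glued to exactly one other side. A class is therefore either *closed*, containing no word end, or *open*, containing exactly two. Column classes are closed.

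Suppose the diagram has $e_J$ pairs of letters $J$ and $e_G$ pairs of letters $G$. Define its *weight* by

$$\omega:=(2p)^{-e_J}\,t^{-e_G}\prod_{\text{classes}}(\text{size of the range}).$$

Summing over the indices shows that the value of the diagram is the product of its word coefficients, its weight, and some traces. In these traces, the $l$ factors $Q$ alternate with $I/p$ for each open free class and $E/t$ for each open restricted class. By (2), a diagram with $u$ open restricted classes expands into $2^u$ monomials, each with at most $u$ marks. The resulting coefficients do not depend on $S$.

Form the multigraph whose vertices are the classes and whose edges are the pairs. Each word traces a walk in it, and each edge is traversed exactly twice in total. The graph is connected. We call the diagram a *tree* if this graph is a tree.

**Lemma 8.**

- *(a) A diagram that is not a tree has $\omega\le1$.*
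- *(b) A tree produces a single trace.*
- *(c) A tree with $q\ge1$ column classes, of range sizes $m_1,\dots,m_q$, has $\omega\le t\prod_i(m_i/t)\le\min_im_i$.*
- *(d) A tree with no letter $G$ and with $u$ restricted classes has $\omega\le p\rho^u$.*

*Proof:* Let there be $v$ classes, of which $v_0$ are free, and put $e=e_J+e_G$. Connectivity gives $v\le e+1$, with equality exactly for trees.

If all classes are free, then $\omega\le p^{v-e}$. Otherwise, root a spanning tree at a class that is not free. A $G$-edge joins a restricted class to a column class. The parent edge of every free class is therefore a $J$-edge, so $v_0\le e_J$. Consequently

$$\omega\le\rho^{\,e_J-v_0}\,t^{\,v-e}\prod_i(m_i/t)\le t^{\,v-e}\prod_i(m_i/t).$$

Since $m_i\le t$, this proves (a) and (c). For (d), $\omega\le p^{v_0-e}t^u=p\rho^u$.

For (b), the words in one trace concatenate to a closed walk. In a tree, a closed walk uses each edge an even number of times. Both traversals of an edge thus belong to the same trace, and words in different traces are never paired. Since the pairing connects all the words, there is only one trace. ∎

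*Proof of Lemma 6:* Up to a permutation of indices, the tensor of $\pi$ is the tensor product of $l-j$ copies of $I/p$ and $j$ copies of $Z/t$. Let $S'$ be an independent copy of $S$, with corresponding matrix $Z'$. Since $\langle Z,Z'\rangle=|S\cap S'|-K$,

$$\|\mathcal A\|_F^2=p^{\,j-l}\,t^{-2j}\,\mathbb E\big(|S\cap S'|-K\big)^j .$$

The variable $|S\cap S'|$ is hypergeometric with mean $K\ge1$. Its absolute central moments are at most those of the binomial with the same mean [27, Theorem 4]. By Bernstein's inequality, the $j$-th one is at most $(Cj)^jK^{j/2}$. Since $p/t^2=1/K$, we obtain $\|\mathcal A\|_F^2\le p^{-l}(Cj)^jK^{-j/2}$. ∎

*Proof of Lemma 7:* The diagrams made only of plain words have two words and sum to $\operatorname{tr}Q^2/(2p)$. We set them aside.

Call a trace *bad* if it is $\tau_w$ with $w\in\mathcal W$, or $\tau_{a_1a_2a_3}$ with all $a_i\le L$. By Lemma 8(b), each tree expands into single traces, which we read as lists from a fixed starting point. Collect the bad traces from all trees as

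$$\sum_{w\in\mathcal W}\alpha_w\tau_w+\sum_{b=1}^B\beta_b\sigma_b .$$

Only $O(1)$ diagrams contribute, since bad traces have degree at most $3L$. The coefficients are continuous in $(x,y)$ and do not depend on $S$. We claim that, uniformly in $(x,y)$,

$$\alpha_w=\gamma^4p\rho^{j(w)}\big(x_w+O(\gamma)\big),\qquad \beta_b=\tfrac43\gamma^3m\big(y_b+O(\gamma)\big).\tag{8}$$

*Step 1: at most two marks.* Consider the diagrams with one flat word and all other words plain. Each letter $J$ of the flat word is paired with its own plain word, which replaces that letter by $Q/p$. The orderings of the words cancel the factor $1/l!$. These diagrams are trees, and by (3) they sum to

$$\gamma^4\sum_wx_w\,p\rho^{j(w)}\tau_w .$$

We keep this sum in closed form. It has no term with three marks.

Any other tree without a letter $G$ has at least two flat words. By Lemma 8(d), it contributes $O(\gamma^8p\rho^j)$ to a trace with $j$ marks. A tree with a letter $G$ contributes $O(m)$ by Lemma 8(c). For $j\le2$ we have $m\le2\gamma^5K\le2\gamma^5p\rho^j$. This proves the first half of (8).

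*Step 2: three marks.* By (1) and Lemma 8, each of the following kinds of tree contributes $O(\gamma^4m)$:

- no letter $G$ and at least two flat words, because $\gamma^8p\rho^3=\gamma^8\rho K\le\gamma^4m$;
- a spike word, because $\omega\le k\le18\gamma^5m$;
- both a flat word and a low-rank word, because the coefficient is $O(\gamma^5)$ and $\omega\le m$;
- at least four low-rank words, because the coefficient is $O(\gamma^4)$ and $\omega\le m$.

The remaining trees consist of plain words and $a\le3$ low-rank words. They have $a$ $G$-edges, and each restricted class is an endpoint of one of them. Three marks therefore require $a=3$ and three distinct open restricted classes. If there are at least two column classes, the contribution is $O(\gamma^3m^2/t)=O(\gamma^4m)$.

So suppose there is one column class. The three $G$-edges form a star whose leaves are the restricted classes. We show that no two low-rank words share a $J$-edge.

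The letters $J$ of a low-rank word trace a walk starting from a leaf. This walk is a path, because two letters $J$ of one word are never paired. If two such paths shared an edge, they would start from the same leaf, since otherwise the graph would contain a cycle through the center. In a tree they would then share their first edge. Their two starting indices would be glued to each other on both sides, by the unique $G$-edge at that leaf and by that first $J$-edge. The leaf would be a closed class, a contradiction.

It remains to sum the diagrams with three low-rank words in which every letter $J$ of those words is paired with a plain word. All of them are trees of the form just described. Their sum is $1/3!$ times the third cumulant of

$$\gamma\sum_{b=1}^B y_b^{1/3}\langle Q,A_b\,g_b(Q/p)\rangle .$$

The $mB$ columns of $G_1,\dots,G_B$ are independent $N(0,E/t)$ vectors. For such a vector $u$ and a symmetric matrix $F$, the third cumulant of $u^\top Fu$ is $8\operatorname{tr}[((E/t)F)^3]$. The sum therefore equals

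$$\tfrac43\gamma^3m\sum_by_b\operatorname{tr}\Big[\big((E/t)\,Q\,g_b(Q/p)\big)^3\Big].$$

By (2), its part with three marks is $\frac43\gamma^3m\sum_by_b\sigma_b$. Expressing the error terms through the $\sigma_b$ costs only a constant factor. This completes the proof of (8).

*Step 3: exact cancellation.* Consider the continuous map

$$x_w\mapsto x_w-\frac{\alpha_w}{\gamma^4p\rho^{j(w)}},\qquad y_b\mapsto y_b-\frac{3\beta_b}{4\gamma^3m}.$$

By (8), it sends the cube $[-1,1]^{\mathcal W}\times[-1,1]^B$ into itself for large $n$. Brouwer's theorem gives a fixed point, at which every $\alpha_w$ and $\beta_b$ vanishes. Fix this $(x,y)$, and let $F_l$ collect the remaining terms of degree $l$.

*Step 4: size of the remainder.* Let $l\le L$. Diagrams that are not trees have weight at most $1$. Every surviving trace from a tree has $j\ge4$ marks. By Lemma 8, the weight of that tree is at most $\max\{m,p\rho^4\}\le K\le K^{j/4}$. Hence $N(F_l)\le C$.

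For $l>L$, Lemma 8 bounds every weight by $p\le\gamma^{-L}\le\gamma^{-l}$. Counting the diagrams and their monomials gives $N(F_l)\le(Cl)^{Cl}\gamma^{-l}$. ∎

*Proof of Lemma 2:* Since $\mathbb Ee^{\langle Q,J\rangle}=\exp(\operatorname{tr}Q^2/(2p))$, Lemma 7 shows that the ratio equals $\mathbb E_S\exp(\sum_lF_l)$. There are $2^{l-1}$ compositions of $l$. By submultiplicativity, the degree-$l$ part of the exponential has size at most $(2Cl^C/\gamma)^l$. Applying Lemma 6 to each of its monomials gives the bound on $\mathcal R_l$.

Now condition on $\mathcal G$. The entries of $M$ and $J$ are Gaussian polynomials of bounded degree. Hypercontractivity [26] therefore gives

$$\mathbb E\|M\|_F^{2q}+\mathbb E\|J\|_F^{2q}\le(pq)^{Cq}\qquad(q\ge1).$$

By Cauchy–Schwarz, conditioning changes each tensor $\mathbb EM^{\otimes q}/q!$ and $\mathbb EJ^{\otimes q}/q!$ by at most $e^{-n^{1/3}/2}(pq)^{Cq}$ in norm.

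Expand the reciprocal of the denominator as a geometric series. The degree-$l$ coefficient of the ratio is then a signed sum of $2^l$ tensor products of these moment tensors, each of total degree $l$. Conditioning thus changes it by at most $e^{-n^{1/3}/2}(pl)^{Cl}$. For $l\le n^{1/4}$ this is at most $p^{-l}$, which is absorbed by increasing $C$. ∎
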